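# Finite-Sample Deviance Bounds in Log-Linear Models and Adjusted Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the maximum likelihood estimate for a log-linear null hypothesis lies in the Barndorff-Nielsen completion, the recommended likelihood ratio test changes only the degrees of freedom, to a number $\nu$ that depends on the data. We determine the hierarchical null hypotheses for which $\nu$ controls the deviance in every table, however large or sparse. They are exactly the decomposable ones. For a decomposable null with $k$ generators and any hierarchical alternative with $s$ generators, the deviance exceeds $C\nu\log(2ks)+8t$ with probability at most $e^{-t}$, given the null margins. The constant $C$ is absolute, though large. If the alternative is also decomposable, the expected deviance is at most $(4\log 2)\nu$, and this is sharp. For every hierarchical null that is not decomposable, there are tables, with growing numbers of levels, in which the test of fit has $\nu=1$ with probability tending to one while the deviance tends to infinity. The method also bounds the likelihood ratio for a simple hypothesis in Poisson or logistic regression with integer covariates, uniformly in the sample size and the parameter.

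## 1. Introduction

In sparse contingency tables the maximum likelihood estimate (MLE) often fails to exist. Geyer (9) computes it in the Barndorff-Nielsen completion by following a generic direction of recession to a limiting conditional model (LCM). For tests he adopts a suggestion of Fienberg: keep the usual deviance $G^2$, but count degrees of freedom using only the cells that survive in the LCM of the null hypothesis. Call this count $\nu$. Fienberg and Rinaldo (7) develop the adjustment for log-linear models.

The justification is Wilks' theorem applied inside the LCM. But a table with zeros in its margins usually has many small counts too, and it may have about as many nuisance parameters as observations. Geyer warns that the approximation can then be poor. This leaves a basic question. Does $\nu$ control even the order of magnitude of $G^2$ in the tables for which the adjustment was invented?

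For hierarchical models the answer is yes, against all hierarchical alternatives at once, if and only if the null is decomposable (Corollary 8). The main result is Theorem 4. For a decomposable null with $k$ generators, and an alternative that adds integer covariates whose absolute values sum to at most $s$ in each cell,

$$\mathrm{pr}\{G^2>C\nu\log(2ks)+8t\mid\text{null margins}\}\le e^{-t}.$$

The sample size, the numbers of levels, the cell means and the number of nuisance parameters do not appear. Neither MLE need exist in the conventional sense, and the MLE for the alternative need not have a closed form.

The constant $C$ is too large for practical use. We give explicit bounds when $\nu=1$ (Theorem 5) and when the alternative is decomposable (Theorem 6). Theorem 7 is the converse, and Theorem 9 treats confidence regions. Earlier work is discussed in Section 3.8.

## 2. Examples

### 2.1. A Conditional Independence Example

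Take a $2\times2\times J$ table of independent Poisson counts, each with mean $J^{-2/5}$. Test independence of rows and columns given the stratum against the saturated model.

With probability tending to one as $J\to\infty$, no stratum contains three or more individuals. Then only the strata with two individuals on a diagonal matter. Each adds $1$ to $\nu$ and $4\log2\approx2.77$ to $G^2$, and there are about $2J^{1/5}$ of them. So $G^2=(4\log2)\nu$ with $\nu\to\infty$, and the chi-squared test rejects a true null with probability tending to one.

The chi-squared distribution is wrong here, but $\nu$ still gives the right order of magnitude.

### 2.2. A Common Odds Ratio Example

Keep the same null, and condition on margins for which each of the $J$ strata has two individuals on a diagonal. Let the alternative add one log odds ratio shared by all strata. Now $\nu=1$ and there are $3J$ nuisance parameters.

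If $\hat p$ is the fraction of strata that use the main diagonal, then $J\hat p$ is $\mathrm{Binomial}(J,1/2)$ and

$$G^2=4J\{\hat p\log(2\hat p)+(1-\hat p)\log(2-2\hat p)\}.$$

This tends in law to $2\chi^2_1$. The nuisance parameters cost a factor of two, however many there are.

### 2.3. A Three-Way Interaction Example

In a $J\times J\times2$ table, test the absence of three-way interaction. Suppose the positive cells are those with $x_2-x_1\in\{0,1\}$ modulo $J$. On these $4J$ cells the null imposes one constraint: an alternating sum of the log means is zero. So $\nu=1$.

Each log count is slightly biased for its log mean, and the $4J$ biases need not cancel. For suitable means $G^2$ tends to infinity, even though every one of the $4J$ counts is large. This is a form of the Neyman–Scott phenomenon (16). Theorem 7 finds it inside every model that is not decomposable.

### 2.4. A Quadratic Regression Example

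Take $r$ strata, each a $2\times J$ table with $J\ge3$, row totals $1$ and $J-1$, and all column totals $1$. The null is independence within strata. For each stratum the alternative adds two covariates, equal to $j$ and $j^2$ in cell $j$ of the first row and zero elsewhere. Then $\nu=2r$ and $s=J+J^2$.

If the individual in the first row is in column $j_0$, add $\log J-t(j-j_0)^2$ to the null fitted log means of that row and let $t\to\infty$. The log likelihood gains $\log J$ in each stratum. Hence $G^2\ge\nu\log J$ for every table with these margins. So the factor $\log s$ cannot be removed from Theorem 4.

## 3. Theory

All proofs are in Appendix A. The letter $C$ denotes absolute constants. Functions act on vectors componentwise, and $m(B)=\sum_{x\in B}m_x$.

### 3.1. Log-Linear Models

There are finitely many factors, each with finitely many levels. A cell $x$ specifies a level of each factor, and $x_D$ is its restriction to a set $D$ of factors. The counts $Y_x$ are independent Poisson, and $y_D$ is the $D$-margin of a table $y$. A log-linear model requires the vector of log means to lie in a subspace.

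A *hierarchical* model is given by sets of factors $D_1,\dots,D_k$, its *generators*. We assume that none contains another and that every factor is in some generator. The subspace consists of the sums $\sum_jf_j(x_{D_j})$.

The null is a hierarchical model with subspace $V_0$. Its sufficient statistic $T$ is the list of generator margins. The alternative is a subspace $V_1\supset V_0$. By a hierarchical alternative we mean a hierarchical model such that each null generator is contained in one of its generators. The deviance $G^2$ is twice the difference of the suprema of the two log likelihoods.

Probabilities are computed under the null. Since $T$ determines the sample size $n$, statements conditional on $T$ also hold under multinomial sampling.

Let $F$ be the set of cells with positive fitted mean under the null MLE in the completion. The *adjusted degrees of freedom* of (9, Section 3.15) are

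$$\nu=\dim V_1|_F-\dim V_0|_F,$$

where the bar denotes restriction. Both $F$ and $\nu$ are functions of $T$. If $n=0$, then $G^2=\nu=0$, so we assume $n\ge1$.

### 3.2. Decomposable Models

The model is *decomposable* if its generators are the nodes of a *junction tree*, a tree in which the nodes containing any given factor form a connected set. Equivalently, the generators are the maximal cliques of a chordal graph (15, Chapter 2). The *separator* $S_e$ of an edge $e$ is the intersection of its ends.

For a decomposable null, $F$ consists of the cells whose generator margins are all positive, and the fitted means are (15, Chapter 4)

$$m_x=\frac{\prod_jy_{D_j}(x_{D_j})}{\prod_ey_{S_e}(x_{S_e})},\qquad x\in F.$$

They have the same generator margins as $y$. The distribution $\pi=m/n$ is Markov on the tree: it can be sampled outward from any node or edge, drawing each new generator given the separator just crossed.

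Let $\delta_x$ be minus the number of generator margins that vanish at $x$. Then $\delta\in V_0$ is zero on $F$ and negative elsewhere. Going to infinity in this direction removes the cells outside $F$ from both likelihoods. Since $\log m\in V_0|_F$,

$$\tfrac12G^2=\sup_{v\in V_1|_F}l(v),\qquad l(v)=\langle Y,v\rangle-\langle m,e^v-1\rangle. \tag{1}$$

The main theorem uses decomposability only through the next two lemmas. The first says that, given $T$, the table is not much more dispersed than a Poisson table with mean $m$.

**Lemma 1.** *For a decomposable null, the conditional distribution of $Y$ given $T$ satisfies*

$$E\,e^{\langle Y,v\rangle/2}\le\exp\{\tfrac12\langle m,e^v-1\rangle\},\qquad v\in\mathbb R^F. \tag{2}$$

The second removes the nuisance parameters. Orthogonal projection would do that, but it destroys both integrality and sparsity, and we need both. Write $\|v\|^2=\langle m,v^2\rangle$.

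Given a subspace $W_0\subset\mathbb R^F$ and $K\ge1$, a *$K$-contrast for $W_0$* is a random $F\times F$ matrix $P$, with finitely many possible values, that has the following properties.

(a) Always $PW_0=\{0\}$, and $v-Pv\in W_0$ for all $v$.

(b) For some fixed positive integer $L$, the matrix $LP$ always has integer entries and rows of $\ell_1$ norm at most $K$.

(c) For all $v$, $\;E\|Pv\|^2\le2\|v\|^2$ and $E\,m\{x:(Pv)_x\ne0\}\le K\,m\{x:v_x\ne0\}$.

**Lemma 2.** *For a decomposable null with $k$ generators and any value of $T$, there is an $8k^3$-contrast for $V_0|_F$.*

### 3.3. A General Inequality

**Theorem 3.** *Let $F$ be a finite set, let $m\in(0,\infty)^F$, and let $Y$ be a random vector of nonnegative integers satisfying* (2). *Let $W_0$ be a subspace that has a $K$-contrast, and suppose $Y-m$ is almost surely orthogonal to $W_0$. Let $W_1$ be spanned by $W_0$ and the columns of an integer matrix $A$ whose rows have $\ell_1$ norm at most $s$, where $s\ge1$. Put $\nu=\dim W_1-\dim W_0$. Then, with $l$ as in* (1),

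$$E\exp\Big\{\tfrac14\sup_{v\in W_1}l(v)\Big\}\le(CK^3s)^\nu.$$

The proof splits the cells at random into two classes. On cells of low leverage, the parameter can be perturbed by Gaussian noise at little cost. Cells of high leverage, where no quadratic approximation is available, carry little total mass. Their contribution to the sufficient statistic is a short vector in a $\nu$-dimensional lattice, so we can afford to condition on it exactly.

### 3.4. Tests of a Decomposable Null

**Theorem 4.** *Suppose the null is decomposable with $k$ generators. Suppose $V_1$ is spanned by $V_0$ and the columns of an integer matrix whose rows have $\ell_1$ norm at most $s$, where $s\ge1$. Then for every value of $T$ and all $t\ge0$,*

$$\mathrm{pr}\{G^2>C\nu\log(2ks)+8t\mid T\}\le e^{-t}.$$

*In particular, this holds for every hierarchical alternative with $s$ generators.*

### 3.5. Explicit Constants

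**Theorem 5.** *Suppose the null is decomposable and $V_1$ is any subspace containing $V_0$. If $\nu=1$, then*

$$\mathrm{pr}(G^2\ge z\mid T)\le2e^{-z/4},\qquad z>0.$$

Equality holds in Section 2.2 at $z=4J\log2$, for every $J$.

**Theorem 6.** *Suppose the null is decomposable and the alternative is hierarchical and decomposable. Then for every value of $T$:*

(a) $E(G^2\mid T)\le(4\log2)\nu$;

(b) $E(e^{\lambda G^2}\mid T)\le(1-4\lambda)^{-\nu}$ *for* $0\le\lambda<1/4$;

(c) $\mathrm{pr}\{G^2>(4\log2)\nu+16\sqrt{\nu t}\mid T\}\le e^{-t}$ *for* $0\le t\le\nu$.

By Section 2.1, the constant $4\log2$ cannot be lowered in (a) or (c), even if the statements are made unconditionally.

Chernoff's bound turns (b) into a conservative $P$-value that is valid in every table. For $\nu\ge1$, put $u=\max\{1,G^2/(4\nu)\}$ and report $(ue^{1-u})^\nu$.

### 3.6. Tests of Other Hierarchical Nulls

**Theorem 7.** *Fix generators that are not decomposable, and let the alternative be saturated. There is a sequence of choices of the numbers of levels, and of Poisson means in the null model, along which $\mathrm{pr}(\nu=1)\to1$ and $G^2\to\infty$ in probability.*

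**Corollary 8.** *Fix the factors, the generators of the null, and $0<\alpha<1$. The following are equivalent.*

(a) *The null is decomposable.*

(b) *There is a real-valued function $c$ such that $\mathrm{pr}\{G^2>c(\nu)\}\le\alpha$ for all numbers of levels, all Poisson means in the null, and all hierarchical alternatives.*

(c) *There is such a function for the saturated alternative alone.*

*When these hold, $c$ can be taken to be linear.*

### 3.7. Confidence Regions

For a simple hypothesis no decomposability is needed, and offsets are allowed.

**Theorem 9.** *Let $A$ be an integer matrix of rank $d$ whose rows have $\ell_1$ norm at most $s$, where $s\ge1$, and let $a$ be any real offset vector. Suppose the counts are either independent Poisson with log means $a+A\beta$, or divided into independent multinomial groups with probabilities proportional to $e^{a+A\beta}$ within each group. Let $G^2(\beta)$ be twice the difference between the supremum of the log likelihood and its value at $\beta$. Then for all $\beta$ and all $t\ge0$,*

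$$\mathrm{pr}_\beta\{G^2(\beta)>Cd\log(2s)+8t\}\le e^{-t}.$$

Logistic regression is the case of groups with two cells. So for these designs, the likelihood region with cutoff $Cd\log(2s)+8\log(1/\alpha)$ has coverage at least $1-\alpha$, however close to infinity the true parameter is.

The deviance for any true composite null is at most $G^2(\beta)$, so it obeys the same bound. What fails in Theorem 7 is the subtraction of the null dimension.

### 3.8. Comparison with Earlier Work

Haberman (11) and Koehler (13) give asymptotic theory for tests in sparse log-linear models, under conditions on the sequence of tables. Our bounds are less precise than a limit law, but they hold for every value of the margins.

For a simple multinomial null against the saturated model, Agrawal (1) proved a bound of the form of Theorem 6(b), which Guo and Richardson (10) refined. Theorem 6 builds on his inequality and on classical partitions of the deviance (8; 14; 17). Bhattacharyya et al. (2) analyze the conditional independence deviance in finite samples, in terms of the full numbers of levels and with logarithmic factors. We know of no earlier finite-sample bound in terms of $\nu$.

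Chardon, Pathak and Zhivotovskiy (5) treat simple hypotheses in logistic regression with arbitrary real designs. For $n\ge d\ge3$, the worst-case $1-\alpha$ quantile of the log likelihood ratio has order $d\log(en/d)+\log(1/\alpha)$. Theorem 9 replaces the first logarithm by $\log(2s)$ for integer designs. For a hierarchical model on a fixed number of factors, this restores the order given by Wilks' theorem.

The proof of Theorem 3 borrows the change of measure used in PAC-Bayesian bounds (4), and the observation of Cohen et al. (6) that leverages computed from a random subsample have small sum. Lemma 1 rests on a permanent inequality of Carlen, Lieb and Loss (3).

## 4. Discussion

For a decomposable null, the conditional distribution of the table can be simulated by permutations, as in the proof of Lemma 1. That is the accurate way to calibrate a test. Theorem 4 says that, for a hierarchical alternative on a fixed number of factors, the critical values so obtained are never more than a constant multiple of $\nu$. Theorems 5 and 6 give formulas for use when simulation is too slow, as with very small significance levels.

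For any other hierarchical null, no table of critical values indexed by $\nu$ is valid for all tests of fit. This does not say that the adjusted test is inaccurate in a particular table, since the construction needs many levels. It does say that checking that all surviving cells have large counts is not enough.

Two questions remain. We do not know whether the factor $\log(2ks)$ is needed when the alternative is hierarchical, because the alternative in Section 2.4 is not. And Corollary 8 classifies nulls, not pairs of models. A null that is not decomposable may behave well against some particular alternatives.

## Appendix A: Proofs

Put $\phi(t)=e^t-1-t\ge0$, so that $l(v)=\langle Y-m,v\rangle-\langle m,\phi(v)\rangle$.

*Proof of Lemma 1.* The inequality of (3) says that for a nonnegative $N\times N$ matrix $(f_{ij})$ and a uniform random permutation $\sigma$,

$$E\prod_if_{i\sigma(i)}\le\prod_i\Big(\frac1N\sum_jf_{ij}^2\Big)^{1/2}. \tag{3}$$

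Label the $n$ individuals at random, and let $X_1,\dots,X_n$ be their cells. Given $T$, this sequence is uniform over all sequences with the given margins. We show by induction on $k$ that

$$E\prod_ie^{v(X_i)/2}\le\Big(\sum_x\pi_xe^{v(x)}\Big)^{n/2}. \tag{4}$$

This implies (2), because $z\le e^{z-1}$.

If $k=1$, then $\pi$ is the empirical distribution, and (4) is the inequality of arithmetic and geometric means.

Otherwise let $D_k$ be a leaf of the junction tree, with separator $S$, and let $U$ be the union of the other generators. Then $D_k\cap U=S$. Fix the $U$-coordinates of all individuals, consistently with the other margins. For each value $z$ of $x_S$, the $D_k$-margin gives a list of $y_S(z)$ values of the remaining coordinates. These may be assigned in any order to the $y_S(z)$ individuals having $x_S=z$.

The number of ways to do this does not depend on the $U$-coordinates. So the $U$-coordinates have the conditional distribution belonging to the model with $D_k$ removed. Given them, the assignments are independent uniform permutations. Applying (3) for each $z$ bounds the conditional expectation of the product in (4) by $\prod_ie^{v'((X_i)_U)/2}$, where

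$$e^{v'(x_U)}=E_\pi(e^v\mid x_U).$$

The induction hypothesis applied to $v'$ gives (4). $\square$

*Proof of Lemma 2.* Consider each ordered pair $(i,j)$ of adjacent nodes, with separator $S$, and each value $z$ of $x_S$ having positive count. Draw a value $\psi_{ij}(z)$ of $x_{D_j}$ from $\pi(\,\cdot\mid x_S=z)$. Make all these draws independently.

For $x\in F$ and a node $i$, let $\xi_i(x)\in F$ be the cell that agrees with $x$ on $D_i$ and is filled in outward along the tree by the maps $\psi$. For an edge $e$, let $\xi_e(x)$ agree with $x$ on $S_e$ and be filled in outward in both directions. Define

$$(P_1v)(x)=v(x)-\sum_iv(\xi_i(x))+\sum_ev(\xi_e(x)). \tag{5}$$

There are $2k$ terms, so $P_1$ is an integer matrix with rows of $\ell_1$ norm at most $2k$. Every term but the first depends on $x$ through a single generator. Hence $v-P_1v\in V_0|_F$.

Suppose $v$ depends only on $x_{D_r}$. Then $v(\xi_r(x))=v(x)$. Pair each node $i\ne r$ with the first edge $e$ on the path from $i$ to $r$. The cells $\xi_i(x)$ and $\xi_e(x)$ agree on $D_r$, so all terms of (5) cancel. Hence $P_1$ annihilates $V_0|_F$.

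By the Markov property, $\xi_i(x)$ has distribution $\pi(\,\cdot\mid x_{D_i})$ and $\xi_e(x)$ has distribution $\pi(\,\cdot\mid x_{S_e})$. So if $x$ is drawn from $\pi$, every cell appearing in (5) has distribution $\pi$. Minkowski's inequality and a union bound give

$$E\|P_1v\|^2\le4k^2\|v\|^2,\qquad E\,m\{P_1v\ne0\}\le2k\,m\{v\ne0\}.$$

Moreover, $EP_1$ is a signed sum of conditional expectations, so it is self-adjoint in $L^2(m)$. It annihilates $V_0|_F$, and $I-EP_1$ maps into $V_0|_F$. Therefore it is an orthogonal projection.

Let $P$ be the average of $L=4k^2$ independent copies of $P_1$. Then

$$E\|Pv\|^2\le\|(EP_1)v\|^2+L^{-1}E\|P_1v\|^2\le2\|v\|^2.$$

The other requirements hold with $K=2kL=8k^3$. $\square$

*Proof of Theorem 3.* If $\nu=0$, then $l\le0$ on $W_1$ and there is nothing to prove. Otherwise, discard columns of $A$ until the remaining $\nu$ form a basis of $W_1$ modulo $W_0$. Put

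$$\epsilon=1/120,\qquad\tau=\epsilon/K,\qquad p=\epsilon^2/K.$$

We construct a function $Z(y)$ with small expectation that dominates $e^{l(v)/4-720\nu}$ for all $v\in W_1$ at once. We use twice the following consequence of Jensen's inequality. For a positive function $f$ and probability measures $Q$ and $Q_0$,

$$\log E_{Q_0}f\ge E_Q\log f-\mathrm{KL}(Q\,\|\,Q_0), \tag{6}$$

where KL is Kullback–Leibler divergence.

*Step 1: a random split of the cells.* Let $P$ be the contrast, and let $b_x\in\mathbb R^\nu$ be row $x$ of $PA$. Then $Lb_x$ is an integer vector of $\ell_1$ norm at most $Ks$. Let $R_x$ be independent Poisson variables with means $pm_x$, independent of $P$. The pair $\omega=(P,R)$ is auxiliary and independent of $Y$. Define

$$\Gamma=\sum_xR_xb_xb_x^T,\qquad q_x=\begin{cases}b_x^T\Gamma^+b_x,&b_x\in\operatorname{range}\Gamma,\\ \infty,&\text{otherwise,}\end{cases}$$

where $\Gamma^+$ is the pseudoinverse. Put $\bar q_x=\min(q_x,1)$ and $B=\{x:q_x>1\}$.

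For fixed $P$ and independent Poisson $R_x$ with arbitrary means $\rho_x\ge0$, we claim

$$\sum_x\rho_xE\bar q_x\le2\nu. \tag{7}$$

Indeed, $\sum_xR_xq_x=\operatorname{rank}\Gamma\le\nu$, with the convention $0\cdot\infty=0$. By the Sherman–Morrison formula, increasing $R_x$ by one changes $q_x$ to $q_x/(1+q_x)$, which is read as $1$ if $q_x=\infty$. The Poisson identity $E\{R_xf(R_x)\}=\rho_xEf(R_x+1)$ therefore gives $\sum_x\rho_xE\{q_x/(1+q_x)\}\le\nu$. Since $\bar q_x\le2q_x/(1+q_x)$, (7) follows.

*Step 2: definition of $Z$.* Fix $\omega$. Let $\gamma$ be normal with mean zero and covariance $\tau\Gamma^+$. Put $g_x=\langle b_x,\gamma\rangle$ for $x\notin B$ and $g_x=0$ for $x\in B$. Off $B$, the variance of $g_x$ is $\tau q_x$.

Summarize the data in $B$ by

$$U(y)=\Big(y(B),\ L\sum_{x\in B}y_xb_x\Big).$$

This is a pair $(j,z)$ with $j$ a nonnegative integer, $z\in\mathbb Z^\nu$, and $\|z\|_1\le Ksj$. For a table $y$ of positive probability and $u\in\mathbb R^F$, define

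$$M_y(u)=E\big[e^{\langle Y,u\rangle/4}\,1\{U(Y)=U(y)\}\big],\qquad Z_\omega(y)=e^{-\tau y(B)}\,E_g\,\frac{e^{\langle y,g\rangle/4}}{M_y(g)}.$$

The quantity $M_y(u)$ is positive, it is finite by (2), and it depends on $y$ only through $U(y)$. By Fubini's theorem, each possible value $(j,z)$ of $U$ contributes exactly $e^{-\tau j}$ to $EZ_\omega(Y)$. Hence

$$EZ_\omega(Y)\le\sum_{j\ge0}e^{-\tau j/2}\sum_{z\in\mathbb Z^\nu}e^{-\tau\|z\|_1/(2Ks)}\le\Big(1+\frac2\tau\Big)\Big(1+\frac{4Ks}\tau\Big)^\nu\le(CK^3s)^\nu. \tag{8}$$

Let $Z(y)$ be the expectation of $Z_\omega(y)$ over $\omega$. It too satisfies (8).

*Step 3: a lower bound for fixed $\omega$.* Fix $y$ of positive probability, and fix $v=v_0+A\theta$ with $v_0\in W_0$. From here on $l(v)$ is evaluated at $y$. Note that $(Pv)_x=\langle b_x,\theta\rangle$. Let $u$ equal $Pv$ off $B$ and zero on $B$.

Off $B$, the vectors $b_x$ lie in the range of $\Gamma$. So shifting $\gamma$ by the projection of $\theta$ on that range shifts $g$ by $u$. The divergence of this shift is $\theta^T\Gamma\theta/(2\tau)$, and (6) gives

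$$\log Z_\omega(y)\ge-\tau y(B)+\tfrac14\langle y,u\rangle-E_g\log M_y(g+u)-\frac{\theta^T\Gamma\theta}{2\tau}. \tag{9}$$

Now $v-u=(v-Pv)+1_BPv$. The first part is in $W_0$, so its inner product with $Y$ is constant. The inner product of the second part with $Y$ is a function of $U(Y)$. Thus on the event $U(Y)=U(y)$ we have $\langle Y,v-u\rangle=\langle y,v-u\rangle$ and $Y(B)=y(B)$. With $w=v+g+4\tau1_B$, it follows that

$$M_y(g+u)\,e^{\langle y,v-u\rangle/4+\tau y(B)}\le E\,e^{\langle Y,w\rangle/4}\le\exp\{\tfrac12\langle m,e^{w/2}-1\rangle\},$$

the last step by (2). Substituting in (9),

$$\log Z_\omega(y)\ge\tfrac14\langle y,v\rangle-\tfrac12E_g\langle m,e^{w/2}-1\rangle-\frac{\theta^T\Gamma\theta}{2\tau}.$$

The ratio $E_ge^{w_x/2}/e^{v_x/2}$ equals $e^{\tau q_x/8}$ off $B$ and $e^{2\tau}$ on $B$. In both cases it is at most $1+3\tau\bar q_x$. Put

$$h=\langle m,(e^{v/2}-1)^2\rangle.$$

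We have the identity $\frac14\langle y,v\rangle-\frac12\langle m,e^{v/2}-1\rangle=\frac14l(v)+\frac14h$ and the inequality $e^{v/2}\le2+(e^{v/2}-1)^2$. Together they give

$$\log Z_\omega(y)\ge\tfrac14l(v)+\tfrac14h-\tfrac32\tau h-3\tau\langle m,\bar q\rangle-\frac{\theta^T\Gamma\theta}{2\tau}. \tag{10}$$

*Step 4: averaging over $\omega$.* Write $v=v'+v''$, where $v'$ keeps the components of absolute value at most $1$ and $v''$ keeps the others. Since $\min(t^2,1)\le7(e^{t/2}-1)^2$ for all real $t$,

$$\|v'\|^2\le7h,\qquad m\{v''\ne0\}\le7h.$$

Let $H=\{x:(Pv'')_x\ne0\}$. By property (c) of a contrast, $E\,m(H)\le7Kh$.

Let $Q_0$ be the distribution of $\omega$. Under a new distribution $Q$, leave the distribution of $P$ unchanged and, given $P$, condition $R$ to vanish on $H$. The conditioning event has probability $e^{-pm(H)}$, so

$$\mathrm{KL}(Q\,\|\,Q_0)=p\,E\,m(H)\le7\epsilon^2h.$$

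We have $\theta^T\Gamma\theta=\sum_xR_x(Pv)_x^2$, and $Pv=Pv'$ off $H$. So

$$E_Q\frac{\theta^T\Gamma\theta}{2\tau}\le\frac p{2\tau}E\|Pv'\|^2\le7\epsilon h.$$

Finally, apply (7) with $\rho_x=pm_x1\{x\notin H\}$, and use $\bar q\le1$ on $H$. This gives

$$3\tau E_Q\langle m,\bar q\rangle\le3\tau\Big(\frac{2\nu}p+7Kh\Big)=720\nu+21\epsilon h.$$

By (6), (10) and $\tau\le\epsilon$,

$$\log Z(y)\ge\tfrac14l(v)-720\nu+\big(\tfrac14-29.5\,\epsilon-7\epsilon^2\big)h\ge\tfrac14l(v)-720\nu.$$

The left side does not depend on $v$. Take the supremum over $v$, exponentiate, and use (8). $\square$

*Proof of Theorem 4.* Condition on $T$ and put $W_i=V_i|_F$. The table vanishes off $F$ and has the same generator margins as $m$, so $Y-m$ is orthogonal to $W_0$. Lemmas 1 and 2 supply the other hypotheses of Theorem 3. By (1),

$$E(e^{G^2/8}\mid T)\le(Ck^9s)^\nu,$$

and Markov's inequality gives the bound.

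A hierarchical model with $s$ generators is spanned by the indicators of the cells of its generator margins. That matrix has $s$ ones in each row. $\square$

*Proof of Theorem 5.* Condition on $T$. Let $a$ span $V_1|_F$ modulo $V_0|_F$, and put $S(y)=\langle y-m,a\rangle$. For $v=v_0+\theta a$ with $v_0\in V_0|_F$,

$$l(v;y)=\theta S(y)-\langle m,\phi(v)\rangle.$$

In particular, $G^2=0$ when $S=0$.

If there are possible tables with $S>0$ and $G^2\ge z$, let $y$ be one with the smallest $S$. Any $v$ with $l(v;y)>0$ has $\theta>0$, so $l(v;Y)\ge l(v;y)$ whenever $S(Y)\ge S(y)$. Lemma 1 says that $Ee^{l(v;Y)/2}\le1$. Hence

$$\mathrm{pr}(S>0,\ G^2\ge z\mid T)\le e^{-l(v;y)/2}.$$

The supremum of $l(v;y)$ is at least $z/2$, so this probability is at most $e^{-z/4}$. The case $S<0$ is symmetric. $\square$

*Proof of Theorem 6.* First consider the deviance for independence in one hypergeometric $2\times2$ table with total $N$. If a margin is zero, then $G^2=0$. Otherwise $N\ge2$, and Pearson's statistic $X^2$ has mean $N/(N-1)$. By Jensen's inequality $G^2\le2N\log(1+X^2/N)$, and by Jensen's inequality again

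$$EG^2\le2N\log\frac N{N-1}\le4\log2. \tag{11}$$

Next write $G^2=2(\Lambda_1+\Lambda_2)$. Here $\Lambda_i$ is the total of row $i$ times the divergence of that row's proportions from the pooled proportions. It is a convex function of the first count in the row. By Hoeffding (12, Theorem 4), the mean of a convex function of a hypergeometric variable is at most its mean under the corresponding binomial distribution. Under that binomial distribution, Agrawal (1) shows that $Ee^{t\Lambda_i}\le(1-t)^{-1}$ for $0\le t<1$. The Cauchy–Schwarz inequality now gives

$$Ee^{\lambda G^2}\le(1-4\lambda)^{-1},\qquad0\le\lambda<1/4. \tag{12}$$

In particular $E\phi(G^2/8)\le1$. For $0\le\lambda\le1/8$ we have $\phi(\lambda G^2)\le64\lambda^2\phi(G^2/8)$, so by (11)

$$Ee^{\lambda G^2}\le\exp\{(4\log2)\lambda+64\lambda^2\}. \tag{13}$$

Now consider a hypergeometric $r\times c$ table. Its deviance is the deviance of the first row against the pooled other rows, plus the deviance among the other rows. The pooled table is hypergeometric, and given it, so is the table of the other rows. Repeat this for rows and then for columns, as in (14). This writes the deviance as a sum of $(r-1)(c-1)$ deviances of $2\times2$ tables, each hypergeometric given the earlier ones.

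For the general case we use the following facts (8; 15, Chapters 2 and 4; 17). Two nested decomposable models are joined by a chain of decomposable models $V^{(0)}\subset V^{(1)}\subset\cdots$, each adding one edge to the graph of the preceding one. The new edge lies in a single generator $D$ of the larger model. The deviance for that step is the deviance, in the $D$-margin, for independence of the two ends of the edge given the rest of $D$. Given the sufficient statistic $T_i$ of the smaller model $V^{(i)}$, the strata of the $D$-margin are independent hypergeometric tables.

So, given $T_i$, the deviance of step $i$ is a sum of $\nu_i=\sum(r-1)(c-1)$ terms of the $2\times2$ kind. The sum is over nonempty strata, and $r$ and $c$ count their positive row and column totals. We claim

$$\nu_i\le\dim V^{(i+1)}|_F-\dim V^{(i)}|_F. \tag{14}$$

The nonnegative real $r\times c$ tables with given positive integer margins form a polytope of dimension $(r-1)(c-1)$ with integer vertices. So the possible $D$-margins given $T_i$ have an affine hull of dimension $\nu_i$. On the other hand, two full tables with this value of $T_i$ differ by a vector supported on $F$ and orthogonal to $V^{(i)}$. The $D$-margin of such a vector consists of inner products with elements of $V^{(i+1)}$. These margins therefore span a space whose dimension is at most the right side of (14). This proves the claim.

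The right sides of (14) are functions of $T$, and they sum to $\nu$. Successive conditioning turns (11) into (a) and (12) into (b). It turns (13) into the same bound with the exponent multiplied by $\nu$. For $\nu\ge1$, Markov's inequality with $\lambda=\sqrt{t/\nu}/8$ then gives (c). For $\nu=0$, (c) is trivial. $\square$

*Proof of Theorem 7.* Join two factors when some generator contains both. Since the model is not decomposable, one of two things happens.

1. The graph has a chordless cycle on factors $1,\dots,r$, in that order, with $r\ge4$. The maximal intersections of generators with this set are the edges of the cycle.
2. Some complete set lies in no generator. Take a minimal one, $\{1,\dots,r\}$. Then $r\ge3$, and the maximal intersections of generators with it are all its subsets of size $r-1$.

Give factors $1$ and $2$ the levels $\mathbb Z/J\mathbb Z$, with $J\ge3$, and give all other factors the levels $0$ and $1$. Let $F$ be the set of cells satisfying these constraints:

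- $x_2-x_1\in\{0,1\}$;
- all factors outside $\{1,\dots,r\}$ are at level $0$;
- in case 1 only, $x_i=x_{i+1}$ for $3\le i<r$.

Each constraint involves factors from a single generator. So if $\delta_x$ is minus the number of constraints violated at $x$, then $\delta\in V_0$.

In case 2, a vector on $F$ is orthogonal to $V_0|_F$ exactly when it sums to zero along every line obtained by varying one of $x_1,\dots,x_r$. Each such line that meets $F$ does so in two cells. These pairs are the edges of a connected graph, the product of a cycle of length $2J$ and a cube. Hence the orthogonal complement of $V_0|_F$ is spanned by

$$a_x=(-1)^{1\{x_2\ne x_1\}+x_3+\cdots+x_r}.$$

In case 1, the generator margins on $F$ amount to the three two-way margins of $(x_1,x_2,x_3)$. So the same conclusion holds with $r$ replaced by $3$.

Let $N=|F|$, a multiple of $4$ that tends to infinity with $J$. Half of the $a_x$ equal $-1$, and we give those cells mean $\mu_x=\sqrt N$. Give half of the remaining cells mean $2\sqrt N$ and the other half mean $\sqrt N/2$. Then $\langle a,\log\mu\rangle=0$, so $\log\mu$ extends to an element of $V_0$. Add a multiple of $\delta$ large enough to make the total mean outside $F$ at most $1/N$.

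Put $z_x=Y_x/\mu_x-1$ for $x\in F$. By the Chernoff bound for Poisson variables, with probability tending to one all counts outside $F$ are zero and $\max_x|z_x|\le N^{-1/5}$. On this event, $F$ is the set of cells surviving in the null LCM, and $\nu=1$. Also

$$\langle a,\log Y\rangle=\sum a_xz_x-\tfrac12\sum a_xz_x^2+O\Big(N^{-1/5}\sum z_x^2\Big).$$

The first sum has mean zero and variance $O(\sqrt N)$. The second has mean $\sum a_x/\mu_x=\sqrt N/8$ and variance $O(1)$. The third has mean $O(\sqrt N)$. Therefore

$$\langle a,\log Y\rangle/\sqrt N\to-1/16\quad\text{in probability.} \tag{15}$$

Write the null fitted means on $F$ as $Y_xe^{t_x}$. Then

$$\langle a,t\rangle=-\langle a,\log Y\rangle,\qquad G^2=2\sum Y_x\phi(t_x).$$

For large $N$, all $Y_x\ge\sqrt N/4$ on our event. Suppose $G^2\le\sqrt N/2000$. Then $\phi(t_x)\le1/1000$, so $|t_x|\le1$ and $\phi(t_x)\ge t_x^2/3$. By the Cauchy–Schwarz inequality,

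$$\langle a,t\rangle^2\le\sum Y_x^{-1}\sum Y_xt_x^2\le4\sqrt N\cdot\tfrac32G^2\le0.003\,N.$$

Since $0.003<1/256$, (15) shows that this has probability tending to zero. So $G^2>\sqrt N/2000$ with probability tending to one. $\square$

*Proof of Corollary 8.* Assume (a). With the factors fixed, $k$ and $s$ are bounded, and $G^2=0$ when $\nu=0$. So Theorem 4 with $t=\log(1/\alpha)$ gives (b) with a linear $c$. Clearly (b) implies (c). If (a) fails, Theorem 7 shows that no finite $c(1)$ will do, so (c) fails. $\square$

*Proof of Theorem 9.* Let $F$ be the set of all cells and $m$ the true mean vector. Under either sampling scheme, $Ee^{\langle Y,v\rangle}\le\exp\langle m,e^v-1\rangle$. Jensen's inequality then gives (2).

For Poisson sampling take $W_0=\{0\}$. The identity matrix is a $1$-contrast.

For multinomial sampling let $W_0$ consist of the vectors that are constant on groups, so that $Y-m$ is orthogonal to $W_0$. Draw one cell $\xi$ from each group with probability proportional to $m$, and put $(Pv)_x=v_x-v_\xi$ for $x$ in that group. Then $E\|Pv\|^2$ is twice the $m$-weighted sum of squares of $v$ about its group means. So $P$ is a $2$-contrast, with $L=1$.

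In both cases $G^2(\beta)=2\sup_{v\in W_1}l(v)$, where $W_1$ is spanned by $W_0$ and the columns of $A$. In the multinomial case this follows by maximizing first over $W_0$. Since $\nu\le d$, Theorem 3 and Markov's inequality give the result. $\square$

## References

1. Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory* **66** 6297–6302.
2. Bhattacharyya, A., Gayen, S., Price, E. and Vinodchandran, N. V. (2021). Near-optimal learning of tree-structured distributions by Chow–Liu. *Proc. 53rd ACM Symposium on Theory of Computing*.
3. Carlen, E., Lieb, E. H. and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods Appl. Anal.* **13** 1–18.
4. Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes–Monograph Series **56**.
5. Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
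6. Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *Proc. Innovations in Theoretical Computer Science*.
7. Fienberg, S. E. and Rinaldo, A. (2012). Maximum likelihood estimation in log-linear models. *Ann. Statist.* **40** 996–1023.
8. Frydenberg, M. and Lauritzen, S. L. (1989). Decomposition of maximum likelihood in mixed graphical interaction models. *Biometrika* **76** 539–555.
9. Geyer, C. J. (2009). Likelihood inference in exponential families and directions of recession. *Electron. J. Stat.* **3** 259–289.
10. Guo, F. R. and Richardson, T. S. (2021). Chernoff-type concentration of empirical probabilities in relative entropy. *IEEE Trans. Inform. Theory* **67** 549–558.
11. Haberman, S. J. (1977). Log-linear models and frequency tables with small expected cell counts. *Ann. Statist.* **5** 1148–1169.
12. Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.
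13. Koehler, K. J. (1986). Goodness-of-fit tests for log-linear models in sparse contingency tables. *J. Amer. Statist. Assoc.* **81** 483–493.
14. Lancaster, H. O. (1949). The derivation and partition of $\chi^2$ in certain discrete distributions. *Biometrika* **36** 117–129.
15. Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.
16. Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.
17. Sundberg, R. (1975). Some results about decomposable (or Markov-type) models for multidimensional contingency tables: distribution of marginals and partitioning of tests. *Scand. J. Statist.* **2** 71–79.
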